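# STABILITY, CONSISTENCY AND ASYMPTOTIC NORMALITY OF THE $L_1$-ERROR

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $J_n=\|f_n-f\|$ be the $L_1$ error of an arbitrary density estimate on $\mathbb R^d$. Let $\rho_n$ be the Wasserstein distance from $\sqrt n(J_n-\mathrm EJ_n)$ to the centred normal law with the same variance. Suppose that changing one observation moves $f_n$ by at most $2\kappa/n$ in $L_1$; histograms satisfy this with $\kappa=1$. We prove that consistency alone then makes $\rho_n$ asymptotically at most $24\sqrt{\kappa(\kappa-1)}$, on average over $f$ drawn from any of a broad class of random series priors. This is sharp up to the constant. We also prove that every estimate attaining the minimax rate of a Hölder class has error variance of order at least $1/n$, with high probability under a natural prior on that class. Hence, in probability under that prior, every rate-optimal estimate with $\kappa=1$ obeys a nondegenerate central limit theorem.

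For kernel estimates and histograms with bandwidth tending to zero, $\rho_n\to0$ at every density. The same holds for the multivariate Grenander estimate at every block decreasing density on the cube without flat parts. In these two results the limit may be degenerate. For kernels and histograms, a local condition on the bias excludes this.

*AMS subject classifications:* Primary 62G07, Secondary 60F05, 62G20.

*Key words:* Density estimation, central limit theorem, bounded differences, nonlinear estimates.

## I. INTRODUCTION

The classical limit laws for the global error of a density estimate were obtained one estimate at a time. Each proof starts from a description of the estimate, and either leaves out the bias or controls it by smoothness. This paper identifies general causes for the two features these laws share. The Gaussian shape comes from stability and consistency, and the scale $n^{-1/2}$ comes from stability and rate optimality.

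Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$ and density $f$ with respect to Lebesgue measure $\lambda$, taking values in a Borel set $\Omega\subset\mathbb R^d$. Write $\mu_n$ for the empirical measure, $\|\cdot\|$ for the $L_1$ norm and $N$ for a standard normal variable. An *estimate* is a sequence of measurable maps $f_n:\Omega^n\to L_1(\mathbb R^d)$. It need not be linear, nonnegative or symmetric in the data. Put

$$J_n=\|f_n-f\|,\qquad Z_n=\sqrt n\,(J_n-\mathrm EJ_n),\qquad \sigma_n^2(f)=\operatorname{Var}Z_n .$$

The estimate is *consistent at $f$* if $\mathrm EJ_n\to0$. Let

$$\kappa_n=\frac n2\,\sup\|f_n(\mathbf x)-f_n(\mathbf x')\|,$$

where $\mathbf x,\mathbf x'$ range over samples that differ in one observation. The estimate is *$\kappa$-stable* if $\limsup\kappa_n\le\kappa$. Histograms are 1-stable, and so are kernel estimates whose kernel is a density. So is $T\mu_n$ for every map $T$, linear or not, that preserves order and total mass (compare Crandall and Tartar 1980). The bounded difference arguments of Devroye (1988, 1991) give

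$$\sigma_n\le\kappa_n,\qquad \mathrm P\{|Z_n|>t\}\le 2e^{-t^2/(2\kappa_n^2)}. \tag{1}$$

Beirlant, Györfi and Lugosi (1994) proved asymptotic normality of the variation term $\|f_n-\mathrm Ef_n\|$ of the histogram. From this and (1), Berlinet, Devroye and Györfi (1995) were led to conjecture that the true error is asymptotically normal, with variance bounded by one. They proved it for the histogram on the line, with $f$ continuously differentiable and bin width $cn^{-1/3}$. For kernel estimates, Csörgő and Horváth (1988) and Horváth (1991) treated the true error under smoothness assumptions. Giné, Mason and Zaitsev (2003) removed all assumptions on $f$, but for the variation term. Among nonlinear estimates, the classical results concern smooth monotone functions of one variable (Groeneboom, Hooghiemstra and Lopuhaä 1999, Kulikov and Lopuhaä 2005, Durot 2007).

Bounded differences do not by themselves imply normality. General normal approximations, such as those of Chatterjee (2008) and Last, Peccati and Schulte (2016), also require control of the interaction between observations. We show that at the constant $\kappa=1$ consistency supplies this control. When an observation moves from one region to another, a consistent estimate must on average move mass $1/n$ with it. This uses up the whole allowance $2/n$, so the estimate can hardly change anywhere else. The error then splits into nearly independent pieces.

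## II. MAIN RESULTS

For a centred variable $Z$ with variance $\sigma^2$, let

$$\rho(Z)=\sup\{|\mathrm E\varphi(Z)-\mathrm E\varphi(\sigma N)|:\ \varphi\text{ is 1-Lipschitz}\},\qquad \rho_n(f)=\rho(Z_n).$$

If $\rho_n(f)\to0$, every subsequential limit law of $Z_n$ is centred normal, possibly degenerate. This formulation is needed because $\sigma_n$ may oscillate or tend to zero even for histograms, as one sees by varying $c$ in the variance formula of Berlinet, Devroye and Györfi. For the standardized error we have the usual bound

$$\sup_t|\mathrm P\{Z_n/\sigma_n\le t\}-\mathrm P\{N\le t\}|\le2\sqrt{\rho_n/\sigma_n}. \tag{2}$$

Let $L_1^0(\Omega)$ be the space of integrable functions on $\Omega$ with integral zero. A *diffuse prior* is the law $\Pi$ of a random density on $\Omega$ of the form

$$f=f_0+\sum_k\theta_ku_k .$$

Here $f_0$ is fixed, the series converges in $L_1$, the $\theta_k$ are independent with absolutely continuous laws, and the $u_k\in L_1^0(\Omega)$ are nonzero and span a dense subspace. Such priors can be carried by very small classes, for instance by analytic densities.

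**Theorem 1.** (a) *Let $\Pi$ be a diffuse prior. Let $f_n$ be $\kappa$-stable, and consistent at $\Pi$-almost every $f$. Then $\kappa\ge1$ and*

$$\limsup_{n\to\infty}\int\rho_n(f)\,\Pi(\mathrm df)\le24\sqrt{\kappa(\kappa-1)}.$$

*In particular, if $\kappa=1$, then $\rho_n\to0$ in $\Pi$-probability, and the densities at which $Z_n$ converges to a non-normal law lie in a $\Pi$-null set.*

(b) *For every $\kappa>1$ there is a $\kappa$-stable estimate on $[0,1]^d$, consistent at every density on the cube, such that at every Hölder continuous density*

$$Z_n\xrightarrow{\mathcal L}\sqrt{\kappa(\kappa-1)/2}\;(|N|-\mathrm E|N|),\qquad \rho_n(f)\to c_0\sqrt{\kappa(\kappa-1)},$$

*where $c_0>0$ is an absolute constant.*

Part (a) has the same form as the almost everywhere convolution theorem (van der Vaart 1998, Chapter 8). As there, exceptional densities do occur; see the remark after Theorem 4.

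We next bound the variance from below. Fix $s>0$ and a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_\infty\le(1-2^{-s})/4$. Put

$$u_{kj}(x)=2^{-ks}\psi(2^kx-j),\qquad k\ge0,\quad j\in\{0,\dots,2^k-1\}^d.$$

Let $(e_l)$ be the nonconstant functions of the real trigonometric basis on $[0,1]^d$, scaled so that their $C^{\lceil s\rceil}$ norms sum to at most $1/4$. Let $\Pi_s$ be the law of

$$f=1+\sum_{k,j}\theta_{kj}u_{kj}+\sum_l\theta_le_l,$$

with independent coefficients uniform on $[-1,1]$. This prior is diffuse, and $1/2\le f\le3/2$. For non-integer $s$ it is carried by a Hölder ball of order $s$, whose minimax $L_1$ rate is

$$r_n=n^{-s/(2s+d)}.$$

**Theorem 2.** *There is $C=C(s,d,\psi)$ with the following property. Let $M\ge1$, $0<\varepsilon<1$ and $L=C(M/\varepsilon)^{2+d/s}$. For every estimate, stable or not, and every $n\ge L$,*

$$\Pi_s\{f:\ \mathrm EJ_n\le Mr_n\ \text{ and }\ \sigma_n(f)\le e^{-L}\}\le\varepsilon .$$

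For the histogram, Berlinet, Devroye and Györfi observed that oversmoothing lowers the variance of the error. Theorem 2 shows that, under $\Pi_s$, no method can make this variance $o(1/n)$ while keeping the optimal rate.

**Corollary.** *Let $f_n$ be any 1-stable estimate with $\mathrm EJ_n=O(r_n)$ at $\Pi_s$-almost every $f$. Then $\sigma_n$ and $1/\sigma_n$ are bounded in $\Pi_s$-probability as $n\to\infty$, and*

$$\sup_t\left|\mathrm P\left\{\frac{J_n-\mathrm EJ_n}{\sqrt{\operatorname{Var}J_n}}\le t\right\}-\mathrm P\{N\le t\}\right|\to0\quad\text{in }\Pi_s\text{-probability}.$$

This follows from Theorems 1(a) and 2 with (1) and (2). Such estimates exist for every $s<2$. An example is the periodized kernel estimate with the uniform kernel and bandwidth $n^{-1/(2s+d)}$.

For the standard estimates, our method needs neither a prior nor an exceptional set.

**Theorem 3.** *Let $f$ be any density on $\mathbb R^d$ and let $h_n\to0$. Let $f_n$ be the histogram on cubes of side $h_n$, or the kernel estimate with bandwidth $h_n$ and any integrable kernel $K$ with $\int K=1$.*

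(a) *Then $\rho_n(f)\to0$.*

(b) *Suppose also that $nh_n^d\to\infty$, that $K\in L_2$ in the kernel case, and that*

$$\int_G|\mathrm Ef_n-f|=O\big((nh_n^d)^{-1/2}\big)$$

*on some open set $G$ with $\mu(G)>0$. Then $\liminf\sigma_n>0$ and $Z_n/\sigma_n\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

With (1), part (a) proves the conjecture for every density, in the sense that $\rho_n\to0$ and $\sigma_n\le1$ for histograms and nonnegative kernels. For $d=1$ and bin width $cn^{-1/3}$, part (b) requires only that $f$ be Lipschitz on one interval of positive probability.

Finally, take $\Omega=(0,1]^d$ and consider two nonlinear estimates.

(i) Partition $\Omega$ into cubes $C_j$ of side $h_n$, where $h_n\to0$ and $nh_n^d\to\infty$. Choose nonrandom weights $w_{jk}\in[0,\infty]$, which may depend on $n$. The *penalized histogram* is the function $g$, equal to a constant $g_j$ on each $C_j$, that minimizes

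$$\frac12\int g^2-\int g\,\mathrm d\mu_n+\sum_{j,k}w_{jk}(g_j-g_k)^+, \tag{3}$$

with $\infty\cdot0=0$. This covers total variation penalties and order constraints.

(ii) The *multivariate Grenander estimate* is the maximum likelihood estimate among block decreasing densities, that is, densities nonincreasing in each coordinate.

**Theorem 4.** *Both estimates are 1-stable. Suppose that the law of $f(X_1)$ has no atoms. In case (i) suppose that the estimate is consistent at $f$, and in case (ii) that $f$ is block decreasing. Then $\rho_n(f)\to0$.*

We do not prove a lower bound on $\sigma_n$ in Theorem 4.

**Remark.** In (i), take $d=1$ and $2\lceil n^{1/8}\rceil$ cells. Give weight $n^{-1/4}$, in both directions, to each pair of adjacent cells except the pair meeting at $1/2$. Give all other pairs weight zero. The optimality conditions for (3) put $f_n$ within $O(n^{-1/8})$ of the histogram, so it is consistent at every density on $(0,1]$. They also show that $f_n$ is the two-cell histogram whenever the distribution function of the latter is within $n^{-1/4}$ of the empirical one. At the uniform density, therefore, $\sqrt nJ_n\to|N|$ in law. So Theorem 1(a) cannot hold at every density, and the condition on atoms in Theorem 4 cannot be dropped.

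## III. LEMMAS AND PROOFS

For a Borel set $U$, write $\mu_U$ for $\mu$ conditioned on $U$. Let $\mathcal F_U$ be the $\sigma$-field that records, for each $i\le n$, whether $X_i\in U$ and, if so, the value of $X_i$. A superscript $i,x$ on a statistic means that $X_i$ is replaced by $x$.

In Lemmas 1 and 2, $A_1,\dots,A_m$ is a Borel partition with $\mu(A_j)\le p$ for all $j$. The set $U$ is a random union of cells, each included independently with probability $1/2$, and $\mathrm E_U$ denotes the average over $U$. In these lemmas $C$ denotes absolute constants.

The first lemma says that a statistic with bounded differences is nearly normal if it nearly splits as a sum across a random cut. The underlying idea, that additivity confines the spectrum to single locations, is familiar from the theory of noises (Tsirelson 2004).

**Lemma 1.** *Let $Z$ be a centred function of $X_1,\dots,X_n$ that changes by at most $2\kappa/\sqrt n$ when one observation changes. Let $e(U)$ be the $L_2$ distance from $Z$ to $L_2(\mathcal F_U)+L_2(\mathcal F_{U^c})$. Then*

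$$\rho(Z)\le3\big(\mathrm E_Ue(U)^2\big)^{1/2}+C\kappa\,(p^{1/4}+n^{-1/6}).$$

*Proof.* By scaling, take $\kappa=1$. Let $Z=\sum_{S\ne\emptyset}Z_S$ be the Hoeffding decomposition: $Z_S$ depends on $(X_i)_{i\in S}$ and has mean zero in each argument. The variance of $Z$ in any one coordinate is at most $1/n$, so

$$\sigma^2:=\sum_S\|Z_S\|_2^2\le\sum_S|S|\,\|Z_S\|_2^2\le1. \tag{4}$$

Thus $\rho(Z)\le2$, and we may assume $p\le1/2$.

*Step 1. The components lie near the diagonal.* Let $\chi_S$ indicate that the $X_i$, $i\in S$, do not all lie in one cell. Put $\omega=\sum_S\|\chi_SZ_S\|_2^2$. We claim that

$$\omega\le2\,\mathrm E_Ue(U)^2+20p. \tag{5}$$

Let $P_U$ be conditional expectation given $\mathcal F_U$. The fields $\mathcal F_U$ and $\mathcal F_{U^c}$ both determine the indicators $I_U(X_i)$, and are conditionally independent given them. Hence $P_U$ and $P_{U^c}$ commute, and the projection onto the sum of their ranges is $P_U+P_{U^c}-P_UP_{U^c}$. It follows that

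$$\sigma^2-e(U)^2\le\|P_UZ\|_2^2+\|P_{U^c}Z\|_2^2. \tag{6}$$

On functions of one observation, $P_U$ acts as $\pi_U=M_U+Q_U$, where

$$M_Ug=I_Ug,\qquad Q_Ug=I_{U^c}\int g\,\mathrm d\mu_{U^c}$$

are mutually orthogonal projections. We set $Q_U=0$ if $\mu(U^c)=0$. Since $\pi_U$ fixes constants and preserves means, $\|P_UZ\|_2^2=\sum_S\|\pi_U^{\otimes S}Z_S\|_2^2$. Expanding the tensor product gives the operator inequalities

$$M_U^{\otimes S}\le\pi_U^{\otimes S}\le M_U^{\otimes S}+\sum_{i\in S}Q_U^{(i)}, \tag{7}$$

where $Q_U^{(i)}$ acts on argument $i$.

If $\int g\,\mathrm d\mu=0$, then

$$\mathrm E_U\Big(\int_{U^c}g\,\mathrm d\mu\Big)^2=\frac14\sum_j\Big(\int_{A_j}g\,\mathrm d\mu\Big)^2\le\frac p4\|g\|_2^2 .$$

By Chebyshev's inequality, the event $\mu(U^c)<1/4$ has probability at most $4p$. Splitting on this event gives $\mathrm E_U\|Q_Ug\|_2^2\le5p\|g\|_2^2$.

Points in a single cell all belong to $U$ with probability $1/2$. Points that occupy several cells do so with probability at most $1/4$. So (4) and (7) yield

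$$\mathrm E_U\|P_UZ\|_2^2\le\sigma^2/2-\omega/4+5p .$$

Since $U^c$ has the same law as $U$, averaging (6) proves (5).

*Step 2. A martingale with local increments.* Put

$$g_i(x)=\mathrm E\{Z\mid X_1,\dots,X_{i-1},X_i=x\}-\mathrm E\{Z\mid X_1,\dots,X_{i-1}\}.$$

Then $|g_i|\le2/\sqrt n$ and $g_i(X_i)=\sum_{\max S=i}Z_S$. For fixed $x\in A_j$, let $\tilde g_i(x)=P_{A_j}g_i(x)$. Apply the left inequality of (7), with $A_j$ in place of $U$, to the Hoeffding components of $g_i(x)$. Integrating in $x$ gives

$$\sum_i\mathrm E\int(g_i-\tilde g_i)^2\,\mathrm d\mu=\sigma^2-\sum_i\mathrm E\int\tilde g_i^2\,\mathrm d\mu\le\omega .$$

The variables $D_i=\tilde g_i(X_i)-\int\tilde g_i\,\mathrm d\mu$ are martingale differences bounded by $4/\sqrt n$. Their sum $\tilde Z$ satisfies $\|Z-\tilde Z\|_2^2\le\omega$. Therefore

$$\rho(Z)\le\rho(\tilde Z)+2\sqrt\omega. \tag{8}$$

*Step 3. The conditional variances concentrate.* Let $j\ne k$. Let $a,b$ be mean zero functions of one observation, with $a$ equal to a constant $\alpha$ off $A_j$ and $b$ equal to a constant $\beta$ off $A_k$. Since $(a-\alpha)(b-\beta)=0$, we have $\int ab\,\mathrm d\mu=-\alpha\beta$. Also

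$$\alpha\,\mu(A_j^c)=-\int a\,(I_{A_j}-\mu(A_j))\,\mathrm d\mu,$$

so $\alpha^2\le2p\|a\|_2^2$, and likewise $\beta^2\le2p\|b\|_2^2$. Thus $\pi_{A_j}\pi_{A_k}$ has norm at most $2p$ on mean zero functions. Taking tensor powers in the Hoeffding decomposition, as in Witsenhausen (1975), shows that the maximal correlation between $\mathcal F_{A_j}$ and $\mathcal F_{A_k}$ is at most $2p$.

Each of $n\int\tilde g_i^2\,\mathrm d\mu$ and $\sqrt n\int\tilde g_i\,\mathrm d\mu$ has the form $\sum_j\mu(A_j)b_j$, where $b_j$ is $\mathcal F_{A_j}$-measurable and $|b_j|\le4$. Each therefore has variance at most $48p$. Hence the conditional variance $v_i=\int\tilde g_i^2\,\mathrm d\mu-(\int\tilde g_i\,\mathrm d\mu)^2$ of $D_i$ satisfies

$$\mathrm E|v_i-\mathrm Ev_i|\le C\sqrt p/n .$$

*Step 4. Lindeberg's replacement.* Replace $D_n,D_{n-1},\dots,D_1$ in turn by independent $\mathcal N(0,\mathrm Ev_i)$ variables. For smooth $\varphi$, Taylor's formula bounds the total change in $\mathrm E\varphi(\tilde Z)$ by

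$$C\big(\|\varphi''\|_\infty\sqrt p+\|\varphi'''\|_\infty/\sqrt n\big).$$

A 1-Lipschitz function is within $\delta$ of its convolution with $\mathcal N(0,\delta^2)$, whose second and third derivatives are bounded by $C/\delta$ and $C/\delta^2$. Taking $\delta=p^{1/4}+n^{-1/6}$ gives $\rho(\tilde Z)\le C\delta$. Now use (5) and (8). ∎

Suppose that $J_n=J_U+J_{U^c}$ for every union $U$ of cells, where each $J_U$ changes by at most $2\kappa_n/n$ when one observation changes. Unless stated otherwise, we take $J_U=\int_U|f_n-f|$. Define

$$\ell_n(U)=\sum_{i=1}^n\mathrm E\big|J_U^{i,Y}-J_U^{i,Y'}\big|,$$

where $Y,Y'$ have law $\mu_{U^c}$. Here and below, auxiliary points are independent of each other and of the sample. Put $\ell_n(U)=0$ if $\mu(U^c)=0$. Always $\ell_n(U)\le2\kappa_n$.

**Lemma 2.** $\ \rho_n(f)\le6\big(\kappa_n\,\mathrm E_U\ell_n(U)\big)^{1/2}+C\kappa_n(p^{1/4}+n^{-1/6})$.

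*Proof.* Given $\mathcal F_U$, the observations outside $U$ are i.i.d. with law $\mu_{U^c}$. The Efron–Stein inequality (Steele 1986), applied conditionally, gives

$$n\,\mathrm E\operatorname{Var}\{J_U\mid\mathcal F_U\}\le\frac n2\sum_i\mathrm E\big(J_U^{i,Y}-J_U^{i,Y'}\big)^2\le\kappa_n\ell_n(U).$$

So for $Z=Z_n$ we have $e(U)^2\le2\kappa_n(\ell_n(U)+\ell_n(U^c))$. Apply Lemma 1. ∎

We now measure how fully the estimate follows an observation into a set $B$. Let $s_B=I_B-I_{B^c}$. If $0<\mu(B)<1$, put

$$\beta_n(B)=\frac12\sum_i\mathrm E\int s_B\,\big(f_n^{i,Y}-f_n^{i,Y'}\big),\qquad\gamma_n(B)=\kappa_n-\beta_n(B),$$

where $Y\sim\mu_B$ and $Y'\sim\mu_{B^c}$. Otherwise put $\gamma_n(B)=0$.

**Lemma 3.** *We have $\gamma_n(B)\ge0$. If $U,B,B'$ partition $\mathbb R^d$ and $\mu(B),\mu(B')\ge1/5$, then*

$$\ell_n(U)\le8\big(\gamma_n(B)+\gamma_n(B')\big).$$

*Proof.* Every $\Delta\in L_1$ satisfies

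$$\frac12\int s_B\Delta\le\frac12\|\Delta\|-\int_{B^c}\Delta^+ .$$

Apply this to $\Delta=f_n^{i,Y}-f_n^{i,Y'}$, whose norm is at most $2\kappa_n/n$. For $Y\sim\mu_B$ and $Y'\sim\mu_{B^c}$ we obtain

$$\sum_i\mathrm E\int_{B^c}\big(f_n^{i,Y}-f_n^{i,Y'}\big)^+\le\gamma_n(B),$$

which proves the first assertion.

Now $U\subset B^c$ and $\mu_{B'}\le4\mu_{B^c}$. So if $Y'\sim\mu_{B'}$ instead, the same sum with the integral taken over $U$ is at most $4\gamma_n(B)$. Exchanging $B$ and $B'$ bounds the negative parts. Hence, for $Y\sim\mu_B$ and $Y'\sim\mu_{B'}$,

$$\sum_i\mathrm E\int_U\big|f_n^{i,Y}-f_n^{i,Y'}\big|\le4\big(\gamma_n(B)+\gamma_n(B')\big).$$

If both points are drawn from $\mu_B$, pass through a third point drawn from $\mu_{B'}$. This doubles the bound. The case of two points from $\mu_{B'}$ is symmetric. Since $\mu_{U^c}$ is a mixture of $\mu_B$ and $\mu_{B'}$, the lemma follows. ∎

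**Lemma 4.** *Under the assumptions of Theorem 1(a), $\kappa\ge1$, and for every fixed Borel set $B$,*

$$\limsup_{n\to\infty}\int\gamma_n(B)\,\mathrm d\Pi\le\kappa-1 .$$

*Proof.* For $u\in L_1^0(\Omega)$ put

$$R_n^f(u)=\frac12\sum_i\int\Big(\mathrm E_f\int s_Bf_n^{i,x}\Big)u(x)\,\mathrm dx,\qquad R(u)=\frac12\int s_Bu .$$

Since $\int u=0$, stability gives

$$|R_n^f(u)|\le\kappa_n\|u\|/2. \tag{9}$$

We claim that for every bounded measurable $w$ and every $u\in L_1^0(\Omega)$,

$$\int w(f)\,\big(R_n^f(u)-R(u)\big)\,\Pi(\mathrm df)\to0. \tag{10}$$

By linearity, density and (9), it suffices to take $u=u_k$. Fix all coefficients except $\theta_k$, and write $f=f_*+tu_k$. The values of $t$ for which this is a density form a compact interval $I$. On $I$, the polynomial

$$m_n(t)=\frac12\,\mathrm E_{f_*+tu_k}\int s_Bf_n$$

has derivative $R_n^{f_*+tu_k}(u_k)$. For almost every choice of the other coefficients, consistency gives $m_n(t)\to\frac12\int s_B(f_*+tu_k)$ on a Borel set $I_0\subset I$ that carries the law of $\theta_k$.

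By (9), the $m_n$ are uniformly Lipschitz for large $n$. So every subsequence has a further subsequence that converges uniformly on $I$, with derivatives converging weak* in $L_\infty(I)$ to the derivative of the limit. That derivative equals $R(u_k)$ almost everywhere on $I_0$. Integrate against $w$ times the density of $\theta_k$. Then integrate over the other coefficients, using dominated convergence. This proves (10).

The space $L_1^0(\Omega)$ is separable. By (9) and approximation by simple maps, (10) implies

$$\int\big(R_n^f(u_f)-R(u_f)\big)\,\Pi(\mathrm df)\to0$$

for every bounded measurable map $f\mapsto u_f\in L_1^0(\Omega)$. On $D=\{f:0<\mu(B)<1\}$ choose

$$u_f=fI_B/\mu(B)-fI_{B^c}/\mu(B^c),$$

and put $u_f=0$ elsewhere. On $D$ we have $R_n^f(u_f)=\beta_n(B)$ and $R(u_f)=1$. Thus

$$\int\gamma_n(B)\,\mathrm d\Pi=(\kappa_n-1)\Pi(D)+o(1).$$

The left side is nonnegative, and $\Pi(D)>0$ for some half-space $B$. Both assertions follow. ∎

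The next lemma is a multiparameter form of the inequality of Chapman and Robbins (1951); see also Derumigny and Schmidt-Hieber (2023).

**Lemma 5.** *Let $u_1,\dots,u_m$ have disjoint supports and vanish where $f$ does. Suppose that each $f+u_j$ is a density and that $n\int u_j^2/f\le A$. Then every square integrable statistic $J$ satisfies*

$$\sum_j(\mathrm E_{f+u_j}J-\mathrm E_fJ)^2\le e^A\operatorname{Var}_fJ .$$

*Proof.* Let $\Lambda_j=\prod_i(1+u_j(X_i)/f(X_i))$. Then $\mathrm E_f\Lambda_j=1$ and $\mathrm E_f\Lambda_j\Lambda_k=(1+\int u_ju_k/f)^n$. So the variables $\Lambda_j-1$ are orthogonal, with second moments at most $e^A$. Apply Bessel's inequality to $J-\mathrm E_fJ$. ∎

For the estimates of Theorem 4 we use their standard description by level sets. Let $\nu$ be a positive measure with finite support. In case (i), let $T\nu$ minimize (3) with $\nu$ in place of $\mu_n$. In case (ii), let $T\nu$ be $\nu(\Omega)$ times the maximum likelihood estimate for $\nu/\nu(\Omega)$. Then $T\nu\ge0$ and $\int T\nu=\nu(\Omega)$. For $t>0$, the set $\{T\nu>t\}$ is the smallest minimizer of

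$$F(A)=t\lambda(A)-\nu(A)+c(A).$$

In case (i), $A$ ranges over unions of cells and $c(A)=\sum_{C_j\subset A,\,C_k\not\subset A}w_{jk}$ (Chambolle and Darbon 2009, Bach 2013). In case (ii), $A$ ranges over finite unions of boxes $\prod_k(0,a_k]$ and $c=0$. In that case we also have

$$\nu\{T\nu>t\}=\int_{\{T\nu>t\}}T\nu \tag{11}$$

(Robertson, Wright and Dykstra 1988, Polonik 1998). In both cases $c(A\cap A')+c(A\cup A')\le c(A)+c(A')$.

**Lemma 6.** *Let $g=T\nu$ and $g'=T(\nu+\delta_x/n)$. Then $g\le g'$ and $\|g'-g\|=1/n$. Moreover, for $t>0$, we have $\{g>t\}=\{g'>t\}$ unless $g(x)\le t<g'(x)$.*

*Proof.* Let $\Gamma$ and $\Gamma'$ be the smallest minimizers of $F$ and of $F'(A)=F(A)-I_A(x)/n$. We have

$$F(\Gamma\cap\Gamma')+F'(\Gamma\cup\Gamma')\le F(\Gamma)+F'(\Gamma').$$

So $\Gamma\cap\Gamma'$ minimizes $F$, and $\Gamma\subset\Gamma'$. This gives $g\le g'$, and the total masses give the norm.

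If $x\in\Gamma$, then $F$ and $F'$ have the same minimizers. If $x\notin\Gamma'$, then $F'(\Gamma)\le F(\Gamma)\le F(\Gamma')=F'(\Gamma')$, so $\Gamma$ minimizes $F'$. In either case $\Gamma=\Gamma'$. ∎

**Proof of Theorem 1.** (a) Fix a finite partition of $\mathbb R^d$, and let $p(f)$ be its largest cell probability. Assign the cells independently to $U,B,B'$ with probabilities $1/2,1/4,1/4$. By Chebyshev's inequality, $\min(\mu(B),\mu(B'))<1/5$ has probability at most $150p(f)$. Lemma 3 gives

$$\mathrm E_U\ell_n(U)\le16\,\mathrm E_B\gamma_n(B)+300\kappa_np(f).$$

There are finitely many possible sets $B$. By Lemmas 2 and 4 and Jensen's inequality,

$$\limsup_n\int\rho_n\,\mathrm d\Pi\le6\Big(16\kappa(\kappa-1)+300\kappa^2\int p\,\mathrm d\Pi\Big)^{1/2}+C\kappa\int p^{1/4}\,\mathrm d\Pi .$$

Take the partition formed by the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and the complement of their union. As $k\to\infty$, $p(f)\to0$ for every $f$, and the stated bound follows. If $\kappa=1$, a subsequence of $\rho_n$ tends to zero $\Pi$-almost everywhere, which gives the last assertion.

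(b) Let $H_n$ be the histogram of the first $\lceil n/\kappa\rceil$ observations, on cubes of side $1/\lceil n^{1/(2d)}\rceil$. Let $w_n$ equal $1$ on one half of each cube and $-1$ on the other half. Arrange the remaining observations in pairs, discarding at most one. For each pair take the sign of the difference of the first coordinates, and let $S_n$ be the sum of these signs. Put

$$W_n=\kappa|S_n|/n,\qquad f_n=H_n+\Big(\frac1{\log n}+W_n\Big)w_n .$$

Each observation affects at most one of $H_n$ and $W_n$, so $\kappa_n\le\kappa$. The signs are independent and uniform under every density. Thus $\mathrm EW_n\to0$, and $f_n$ inherits the universal consistency of the histogram. Also $\sqrt nW_n\to\sqrt{\kappa(\kappa-1)/2}\,|N|$ in law, with convergence of second moments.

Let $f$ be Hölder continuous. By Bernstein's inequality, $\|H_n-f\|_\infty\le1/\log n$ with probability $1-O(n^{-2})$. On this event $|f_n-f|=w_n(f_n-f)$. Since $\int w_nH_n=0$, it follows that

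$$J_n=\frac1{\log n}+W_n-\int w_nf .$$

Off this event the two sides differ by at most $4$. Hence $Z_n-\sqrt n(W_n-\mathrm EW_n)\to0$ in $L_2$. Part (b) follows, with $c_0=\rho(|N|-\mathrm E|N|)/\sqrt2$. ∎

**Proof of Theorem 2.** We apply Lemma 5 to the error itself, along the coordinate lines of a cube of densities of the kind used by Assouad (1983). Since the densities lie between $1/2$ and $3/2$, $J_n$ is square integrable under all of them or under none. In the latter case we read $\sigma_n=\infty$, and there is nothing to prove.

Put $a=L^{1/(2s+d)}$. Choose $C$ so large that $a\ge2$ and $\varepsilon\|\psi\|(a/2)^s\ge8M$. Since $n\ge L$, there is $k\ge0$ with

$$\tfrac12an^{-1/(2s+d)}<2^{-k}\le an^{-1/(2s+d)} .$$

With $m=2^{kd}$ and $b=2^{-ks}\|\psi\|$, we have

$$\|u_{kj}\|=b/m,\qquad \varepsilon b\ge8Mr_n,\qquad\sqrt{m/n}\le r_n .$$

Condition on all coefficients except those of the $u_{kj}$ at this level $k$. Call the latter $\theta\in[-1,1]^m$, and write $f_\theta$ for the density. Let $Q_j$ be the dyadic cube that carries $u_{kj}$. Define

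$$R_j(\theta)=\mathrm E_\theta\int_{Q_j}|f_n-f_\theta|,\qquad \delta_j(\theta)=\sup_{\theta'}\big|\mathrm E_{\theta'}\|f_n-f_\theta\|-\mathrm E_\theta\|f_n-f_\theta\|\big|,$$

where $\theta'$ differs from $\theta$ only in coordinate $j$. For such $\theta'$,

$$n\int(f_{\theta'}-f_\theta)^2/f_\theta\le8n2^{-k(2s+d)}\|\psi\|_\infty^2\le L .$$

Put $q_j=R_j+\delta_j/2$. Lemma 5 and the Cauchy–Schwarz inequality give

$$\sum_jq_j(\theta)\le\mathrm E_\theta J_n+\tfrac12e^{L/2}r_n\,\sigma_n(f_\theta). \tag{12}$$

Let $\theta,\theta'$ differ only in coordinate $j$, and put

$$D=\|f_n-f_\theta\|-\|f_n-f_{\theta'}\|,\qquad\Delta=\|f_\theta-f_{\theta'}\|=|\theta_j-\theta_j'|\,b/m .$$

The integrals outside $Q_j$ cancel in $D$. The triangle inequality on $Q_j$ therefore gives

$$\mathrm E_{\theta'}D\ge\Delta-2R_j(\theta'),\qquad-\mathrm E_\theta D\ge\Delta-2R_j(\theta).$$

On the other hand, $\mathrm E_{\theta'}D-\mathrm E_\theta D\le\delta_j(\theta)+\delta_j(\theta')$. Hence

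$$|\theta_j-\theta_j'|\,b/m\le q_j(\theta)+q_j(\theta').$$

On each line in direction $j$, the set where $q_j\le\varepsilon b/(2m)$ thus has diameter at most $\varepsilon$. Its prior probability is at most $\varepsilon/2$. If $\sum_jq_j\le\varepsilon b/4$, then $q_j\le\varepsilon b/(2m)$ for at least half of the indices. By Markov's inequality, this has probability at most $\varepsilon$.

So, with probability at least $1-\varepsilon$, the left side of (12) exceeds $2Mr_n$. If also $\mathrm E_\theta J_n\le Mr_n$, then $\sigma_n>2e^{-L/2}>e^{-L}$. ∎

**Proof of Theorem 3.** Write $h=h_n$ and $f_n(z)=n^{-1}\sum_iK_n(z,X_i)$. Then $\int K_n(z,x)\,\mathrm dz=1$, and $\int|K_n(z,x)|\,\mathrm dz$ is a constant $\kappa\ge\kappa_n$.

(a) Cut $\mathbb R^d$ by parallel hyperplanes into $m$ slabs of probability $1/m$. Let $U$ be a union of slabs with $\mu(U^c)>0$. If $x\notin U$ lies on none of the hyperplanes, then $\int_U|K_n(z,x)|\,\mathrm dz\to0$. By dominated convergence,

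$$\ell_n(U)\le2\int\!\!\int_U|K_n(z,x)|\,\mathrm dz\,\mu_{U^c}(\mathrm dx)\to0 .$$

Lemma 2 gives $\limsup\rho_n\le C\kappa m^{-1/4}$, and $m$ is arbitrary.

(b) We may take $G$ bounded. Since $\int\operatorname{Var}f_n=O(1/(nh^d))$, the Cauchy–Schwarz inequality and the bias condition give

$$\mathrm E\int_G|f_n-f|\le M(nh^d)^{-1/2}$$

for some $M>0$. Choose $R$ so that $\int_{|z-x|_\infty>Rh}|K_n(z,x)|\,\mathrm dz\le1/8$ for all $x$ and $n$. Choose $b>0$ so that $G\cap\{f>2b\}$ has positive measure.

Tile $\mathbb R^d$ by cubes $Q$ of side $(4R+2)h$. In each, take disjoint subcubes $Q^+,Q^-$ of side $(2R+1)h$, and let $B^\pm$ be the cubes of side $h$ concentric with them. Call $Q$ *good* if $Q\subset G$ and both $\mu(B^+)$ and $\mu(B^-)$ are at least $bh^d$. By the Lebesgue density theorem, almost every point of $G\cap\{f>2b\}$ lies in a good cube for all large $n$. So there are eventually at least $ch^{-d}$ good cubes, for some $c>0$.

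Put $\tau=(16M/c)\sqrt{h^d/n}$. At least half of the good cubes satisfy $\mathrm EJ_Q\le\tau/8$. For each of these, let

$$u_Q=\tau f\,\big(I_{B^+}/\mu(B^+)-I_{B^-}/\mu(B^-)\big).$$

Since $nh^d\to\infty$, $f+u_Q$ is a density for large $n$. Moreover $n\int u_Q^2/f\le A:=512M^2/(bc^2)$.

Let $\mathrm E'$ denote expectation under $f+u_Q$, with the error still measured from $f$. By the choice of $R$, we have $\int_{Q^+}(\mathrm E'f_n-\mathrm Ef_n)\ge3\tau/4$. Therefore

$$\mathrm E'J_Q\ge\int_Q|\mathrm E'f_n-f|\ge3\tau/4-\mathrm EJ_Q .$$

Couple the two samples so that each observation is moved from $B^-$ to $B^+$ with probability $\tau$, and is otherwise unchanged. Each move changes $J_{Q^c}$ by at most $1/(4n)$, so $|\mathrm E'J_{Q^c}-\mathrm EJ_{Q^c}|\le\tau/4$. Altogether,

$$\mathrm E'J_n-\mathrm EJ_n\ge3\tau/4-2\,\mathrm EJ_Q-\tau/4\ge\tau/4 .$$

Lemma 5 gives

$$\sigma_n^2\ge ne^{-A}\cdot\frac{ch^{-d}}2\cdot\frac{\tau^2}{16}=\frac{8M^2e^{-A}}c .$$

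The central limit theorem now follows from (a) and (2). ∎

**Proof of Theorem 4.** Stability follows from Lemma 6, by removing one observation and adding another.

We first check consistency in case (ii). Call $A\subset\Omega$ a lower set if $I_A$ is block decreasing. Every lower set lies between two unions of grid cubes of side $1/k$ whose volumes differ by at most $d/k$. Hence $\eta_n=\sup_A|\mu_n(A)-\mu(A)|$, taken over lower sets, tends to zero almost surely.

The set $\{f_n>t\}$ minimizes $t\lambda-\mu_n$ over all lower sets, since a lower set can be shrunk to the union of the boxes generated by the observations in it. Comparison with $\{f>t\}$ gives

$$\int_{\{f_n>t\}\triangle\{f>t\}}|f-t|\le2\eta_n .$$

As $\lambda\{f=t\}=0$ for $t>0$, the volume of this symmetric difference tends to zero. Since $J_n=2\int_0^\infty\lambda\{f>t\ge f_n\}\,\mathrm dt$, dominated convergence gives $\mathrm EJ_n\to0$.

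In both cases, let $g_n=T(\mu_n-\delta_{X_1}/n)$. We claim that

$$g_n(X_1)\to f(X_1)\quad\text{and}\quad f_n(X_1)\to f(X_1)\quad\text{in probability}. \tag{13}$$

The first limit holds because $g_n$ is independent of $X_1$ and $\mathrm E\|g_n-f\|\to0$. In case (i), the second follows from $0\le f_n-g_n\le1/(nh_n^d)$. In case (ii), symmetry and (11) give, for $t>0$,

$$\mathrm P\{f_n(X_1)>t\}=\mathrm E\int_{\{f_n>t\}}f_n\to\mathrm P\{f(X_1)>t\}.$$

The nonnegative variable $\arctan f_n(X_1)-\arctan g_n(X_1)$ therefore has mean tending to zero. This proves (13).

Now split the error by levels. Partition $[0,\infty)$ into $m$ intervals, each containing $f(X_1)$ with probability $1/m$, and take their inverse images under $f$ as the cells. If $U=f^{-1}(I)$ for a union $I$ of these intervals, put

$$J_U=\int_I\lambda\big(\{f_n>t\}\triangle\{f>t\}\big)\,\mathrm dt .$$

Then $J_U+J_{U^c}=J_n$, and $J_U$ is a 1-Lipschitz function of $f_n\in L_1$. So Lemma 2 applies.

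By Lemma 6, replacing $f_n$ by $g_n$ changes $J_U$ by at most $1/n$, and leaves it unchanged unless $[g_n(X_1),f_n(X_1)]$ meets $I$. Hence, by symmetry, whenever $\mu(U^c)>0$,

$$\ell_n(U)\le2\,\mathrm P\big\{[g_n(X_1),f_n(X_1)]\cap I\ne\emptyset\ \big|\ X_1\notin U\big\}.$$

Given $X_1\notin U$, the value $f(X_1)$ is almost surely at positive distance from $I$. So (13) implies $\ell_n(U)\to0$. Lemma 2 gives $\limsup\rho_n\le Cm^{-1/4}$ for every $m$. ∎
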